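# Worst-case efficiency of parametrically guided density estimation with censored data

Claude

*Autonomous unpublished manuscript*

## Abstract

A parametrically guided kernel estimator is commonly expected to lose little when its guide is wrong. We determine when this is so. We study its asymptotic efficiency relative to the ordinary kernel estimator, in integrated squared error, and take the infimum over densities whose second derivative is square integrable on the whole real line.

For a Weibull guide of fixed shape $p\ge1$ fitted by Kaplan-Meier weighted likelihood, the infimum is positive if and only if $p\le5/3$. For the censored maximum likelihood fit, we find its order as a function of the censoring distribution. The threshold drops to $5/(3+2c)$ under Koziol-Green censoring at rate $c$, and to $1$ under any unbounded censoring time with finite mean. The usual normal guide has worst-case efficiency zero, even without censoring and arbitrarily close to the normal law. Fitting its scale by a $k$th absolute moment repairs this if and only if $k\ge5/2$. For lifetime densities in our class, which vanish at the origin with their derivative, the exponential guide always has efficiency between $0.9$ and $1$.

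**Key Words:** Asymptotic relative efficiency; Kaplan-Meier estimator; Kernel smoothing; Koziol-Green model; Misspecification; Right censoring.

## 1 Introduction

Lifetimes are often observed under right censoring, and their density is usually estimated either from a parametric model or by smoothing the Kaplan-Meier estimator. The parametrically guided kernel (PGK) estimator of Hjort and Glad (1995) combines the two approaches. It fits a parametric density, called the guide, and multiplies it by a kernel estimate of the ratio of the true density to the guide. Talamakrouni, Van Keilegom and El Ghouch (2016) extended it to censored data. They showed that it has the same asymptotic variance as the traditional kernel (TK) estimator, and a bias that depends on the guide.

The case for the method rests on two claims: a good guide gains much, and a bad guide costs little. The second claim appears in both papers and in Jones *et al.* (1999), and it is supported by examples. With a normal guide, Hjort and Glad find a smaller integrated squared bias for twelve of the fifteen Marron-Wand test densities. In Table 1 of Naito (2004), the largest increase among the fifteen is $0.25\%$.

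In this paper we ask how large the cost can be. The model for the question is the theorem of Hodges and Lehmann (1956) that the efficiency of the Wilcoxon test relative to the $t$-test never falls below $0.864$. We call a guide, together with its fitting rule, *safe* if the efficiency of the PGK estimator relative to the TK estimator is bounded away from zero.

Censoring adds a second question, because there are then two likelihoods. Talamakrouni *et al.* (2016) report that the censored maximum likelihood estimator (MLE) works better when the guide is correct. When it is wrong, the Kaplan-Meier weighted version of Oakes (1986), called the approximate MLE (AMLE), works better. Can the choice between them decide whether a guide is safe?

We obtain the following answers for densities in the Sobolev space $H^2(\mathbb R)$, under the moment conditions needed to define each fit.

1. Consider a lifetime guide of fixed shape whose log-derivative is of order $t^{p-1}$, with its scale fitted by a monotone Kaplan-Meier estimating equation. It is safe exactly when the estimating function grows at least like $t^{5(p-1)/2}$. For the AMLE this means $p\le5/3$.
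2. The normal guide fitted by the mean and variance is not safe. With the scale fitted by a $k$th absolute moment, it is safe exactly when $k\ge5/2$.
3. For a Weibull guide of fixed shape fitted by the MLE, the worst-case efficiency has the order of an explicit functional of the censoring distribution. Capping the MLE makes every fixed shape $p\ge1$ safe.
4. The exponential guide has efficiency in $\big((2/3)^{1/4},1\big)$ for every lifetime density in the class, with either likelihood.

To our knowledge, no worst-case comparison of the two estimators has been made before, even for complete data. The closest works are the density-by-density comparisons cited above. That the limit of a misspecified MLE depends on the censoring distribution is known from Hjort (1992) and Suzukawa *et al.* (2001). Our proofs use three classical ideas:

- lower bounds for $\int f''^2$ under a scale constraint, as in Terrell (1990);
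- weighted interpolation inequalities of the type of Caffarelli *et al.* (1984);
- the Fourier splitting argument of Nash (1958).

Section 2 defines the estimators and the efficiency, and Section 3 states the results. Section 4 applies them to the designs of Talamakrouni *et al.* (2016), and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

Let $T$ have density $f$, distribution function $F$ and survival function $S=1-F$. Let $C$ be independent of $T$, with continuous distribution function $G$, and put $\bar G=1-G$. We allow $P(C=\infty)>0$, so complete data are included. We assume that $G(t)<1$ whenever $F(t)<1$, and that $C>0$ when $T$ is a lifetime. The data are $n$ independent copies of $X=\min(T,C)$ and $\delta=I(T\le C)$.

Let $\widehat F$ be the Kaplan-Meier estimator, and write $K_h(u)=K(u/h)/h$ for a kernel $K$. For a guide $\{f_\theta\}$, the PGK estimators of $f$ and of the hazard $\lambda=f/S$ are

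$$\widehat f_{\widehat\theta}(t)=\int K_h(t-s)\frac{f_{\widehat\theta}(t)}{f_{\widehat\theta}(s)}\,d\widehat F(s),\qquad \widehat\lambda_{\widehat\theta}(t)=\frac{\widehat f_{\widehat\theta}(t)}{1-\widehat F(t)}.$$

The TK estimator $\widehat f$ corresponds to a constant guide. The leading bias of $\widehat f$ is proportional to $f''$. That of $\widehat f_\theta$ is proportional to

$$L_\theta f=f_\theta\,(f/f_\theta)''=f''+2v_\theta f'+(v_\theta'+v_\theta^2)f,\qquad v_\theta=-f_\theta'/f_\theta .$$

With $\|\cdot\|$ the $L^2$ norm and $\theta^*$ the limit of $\widehat\theta$, define

$$e_\theta(f)=\left(\frac{\|f''\|^2}{\|L_\theta f\|^2}\right)^{1/4},\qquad e(f)=e_{\theta^*}(f).\tag{2.1}$$

Theorem 3.1 shows that $e(f)$ is a limiting ratio of sample sizes.

Let $\mathcal F$ be the set of densities in $H^2(\mathbb R)$ that vanish on $(-\infty,0]$. They satisfy $f(0)=f'(0)=0$. Membership of $H^2(\mathbb R)$ is the condition for the TK bias to be $O(h^2)$ in $L^2(\mathbb R)$, so that boundary effects do not dominate the comparison. A Weibull density belongs to $\mathcal F$ when its shape exceeds $5/2$. The exponential density does not belong to $\mathcal F$.

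For lifetimes we use scale families $f_\theta(t)=\theta g(\theta t)$, $\theta>0$, and two kinds of fit.

**The $\psi$-fit.** Let $\psi$ be continuous and strictly increasing on $[0,\infty)$, with $\psi(0)=0$ and $1<\psi(\infty)\le\infty$. Define $\widehat\theta$ by

$$\int\{\psi(\theta t)-1\}\,d\widehat F(t)=0 .$$

For this fit we consider only densities with $E\psi(\theta T)<\infty$ for all $\theta$. Under our assumptions, $\int u\,d\widehat F\to\int u\,dF$ almost surely for every $F$-integrable $u$ (Stute and Wang (1993)). By monotonicity, $\widehat\theta$ converges to the root $\theta^*$ of $E\psi(\theta T)=1$, which does not depend on $G$.

The AMLE maximizes $\int\log f_\theta\,d\widehat F$. For the Weibull guide $g(t)=pt^{p-1}e^{-t^p}$, it is the $\psi$-fit with $\psi(t)=t^p$.

**The MLE.** For the same Weibull guide, and densities with $ET^p<\infty$,

$$\widehat\theta^{\,p}=\frac{\sum_i\delta_i}{\sum_iX_i^p}\longrightarrow(\theta^*)^p=\frac{P(\delta=1)}{EX^p}.\tag{2.2}$$

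We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, the constants depend only on the guide and the fitting rule.

## 3 Asymptotic results

### 3.1 The efficiency as a ratio of sample sizes

Let $J$ be a compact interval with $F(\max J)<1$.

**Assumption 3.1.**

(A.1) *$K$ is a symmetric Lipschitz density supported in $[-1,1]$, and $h=bn^{-1/5}$ with $b>0$.*

(A.2) *$f\in H^2(\mathbb R)$, and $\widehat\theta\to\theta^*$ in probability.*

(A.3) *Near $J\times\{\theta^*\}$, $f_\theta(t)$ is positive, and it and its first two derivatives in $t$ are continuous in $(t,\theta)$.*

**Theorem 3.1.** *Suppose Assumption 3.1 holds, and let $\mu_2=\int u^2K(u)du$. Then, in probability,*

$$n^{4/5}\int_J(\widehat f_{\widehat\theta}-f)^2\longrightarrow\frac{b^4\mu_2^2}{4}\int_J(L_{\theta^*}f)^2+\frac1b\int K^2\int_J\frac f{\bar G}.$$

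*The same limit holds for $n^{4/5}\int_J(\widehat\lambda_{\widehat\theta}-\lambda)^2S^2$.*

The form of the limit is the familiar one. We include a proof because we assume no rate of convergence for $\widehat\theta$.

After minimization over $b$, the limit is proportional to $\{\int_J(L_{\theta^*}f)^2\}^{1/5}$, with a factor common to both estimators. The TK estimator therefore needs $\{\int_Jf''^2/\int_J(L_{\theta^*}f)^2\}^{1/4}$ times as many observations as the PGK estimator to reach the same error. As $J$ expands to the range of $T$, this ratio tends to $e(f)$. All results below thus also apply to hazard estimation with weight $S^2$.

### 3.2 Guides fitted with Kaplan-Meier weights

**Assumption 3.2.** *The density $g$ is positive and twice continuously differentiable on $(0,\infty)$. There are $p\ge1$ and $A\ge1$ such that $v=-g'/g$ satisfies:*

(B.1) *$|v(t)|\le A(t^{-1}+t^{p-1})$ and $|v'(t)|\le A(t^{-2}+t^{p-2})$ for all $t>0$.*

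(B.2) *If $p>1$, then $v(t)\ge t^{p-1}/A$ for $t\ge A$.*

This covers $g(t)\propto t^{a-1}e^{-t^p}$ with $a>0$, and hence the gamma, Weibull and half-normal guides. Log-logistic guides and Weibull guides of shape below one are covered with $p=1$. Throughout, put

$$q=\tfrac52(p-1).$$

For $M\le\infty$, let $\mathcal F(M)$ be the set of $f\in\mathcal F$ with $P(\theta^*T\le M)=1$.

**Theorem 3.2.** *Suppose Assumption 3.2 holds and the guide is fitted by a $\psi$-fit. There is a finite $M_0$ such that, uniformly for $M_0\le M\le\infty$,*

$$\inf_{f\in\mathcal F(M)}e(f)\asymp\Gamma(M)^{-2/5},\qquad\Gamma(M)=\sup_{1\le t\le M}\frac{t^q}{\psi(t)}.$$

*In particular, the guide is safe if and only if $t^q=O(\psi(t))$ as $t\to\infty$.*

The exponent has a simple explanation. A bump of mass $m$ and width $\ell$ contributes about $m^2\ell^{-5}$ to $\|f''\|^2$. It thus costs the TK estimator a bounded amount when $\ell=m^{2/5}$. If the bump sits at a distant point $t$, the guide multiplies its bias by about $\{\ell v(t)\}^2$. The fit reacts, by flattening the guide, only when $m\psi(t)$ is of order one. So $\psi$ must grow like $v^{5/2}$. The theorem shows that no density is worse, in order of magnitude, than a single bump.

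Suppose $tv(t)$ increases strictly from a limit $1-a<1$ at zero to a limit above $1$ at infinity. Then the AMLE is the $\psi$-fit with $\psi(t)=\{tv(t)+a-1\}/a$. For $p>1$ this function is of order $t^p$ on $[1,\infty)$. Since $q-p=(3p-5)/2$, we obtain the following.

**Corollary 3.1.** *For such guides, under Assumption 3.2, the AMLE is safe if and only if $p\le5/3$. For $p>5/3$, $\inf_{\mathcal F(M)}e(f)\asymp M^{-(3p-5)/5}$.*

We turn to the normal guide on the real line, with both parameters estimated. Normalize $\widehat F$ to have mass one, let $Z$ be standard normal with density $\varphi$, and fix $k\ge1$. Put

$$\widehat\mu=\int t\,d\widehat F(t),\qquad\widehat\sigma^k=\int|t-\widehat\mu|^k\,d\widehat F(t)\big/E|Z|^k ,$$

with limits $\mu^*$ and $\sigma^*$. The case $k=2$ is the AMLE, and for complete data it is the ordinary MLE.

**Theorem 3.3.** *Consider the normal guide and densities $f\in H^2(\mathbb R)$ with $E|T|^k<\infty$.*

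1. *The guide is safe if and only if $k\ge5/2$. For $k<5/2$ and large $M$, the infimum of $e(f)$ over densities supported in $[\mu^*-M\sigma^*,\mu^*+M\sigma^*]$ is of exact order $M^{-(1-2k/5)}$.*
2. *Let $k=2$. For every $\varepsilon>0$ there is a smooth symmetric density $f$ with*
$$\int f\log(f/\varphi)<\varepsilon,\qquad\|f''-\varphi''\|<\varepsilon,\qquad e(f)<\varepsilon .$$

For $k=2$ the order is $M^{-1/5}$. Such slow decay is consistent with the very small losses seen on test densities.

**Remark 3.1.** *Hjort and Glad (1995) suggest that the guide might be fitted robustly. For worst-case efficiency this goes the wrong way: by Theorem 3.2, a bounded $\psi$ is unsafe whenever $p>1$. They also propose holding the normal guide constant beyond $2.5$ standard deviations. That guide is neither smooth nor exact at the normal law, and we do not treat it.*

### 3.3 Guides fitted by censored maximum likelihood

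In this subsection the guide is Weibull with fixed shape $p\ge1$. The MLE sees a distant bump only through $\min(T,C)$, so censoring can hide the bump from the fit. Define

$$\Psi(t)=E\{\min(C,t)^p\},\qquad\Delta=\sup_{0<s\le t<\infty}\frac{s^{-q}\Psi(s)}{t^{-q}\Psi(t)}\in[1,\infty].$$

**Theorem 3.4.** *Fix $G$ with $G(t)<1$ for all finite $t$, and use the MLE. Then*

$$\inf\{e(f):f\in\mathcal F,\ ET^p<\infty\}\asymp\Delta^{-2/5},$$

*with constants that depend only on $p$.*

**Corollary 3.2.** *In the setting of Theorem 3.4:*

1. *If $EC<\infty$, the MLE is safe if and only if $p=1$.*
2. *If $\bar G(t)\asymp t^{-\gamma}$ as $t\to\infty$, with $\gamma\ge0$, it is safe if and only if $p\le\max\{1,(5-2\gamma)/3\}$.*

In the model of Koziol and Green (1976), $\bar G=S^{c/(1-c)}$, where $c\in(0,1)$ is the censoring rate. Here $G$ varies with $f$, so Theorem 3.4 does not apply.

**Theorem 3.5.** *Under Koziol-Green censoring at a fixed rate $c$, the MLE is safe over $\{f\in\mathcal F:ET^p<\infty\}$ if and only if*

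$$p<\frac5{3+2c},\qquad\text{or}\qquad p=\frac5{3+2c}\ \text{ and }\ c\le\frac12 .$$

It is not necessary to choose between safety and the precision of the MLE. Let $k\ge\max(p,q)$, and let $\widehat\theta_k$ be the $\psi$-fit with $\psi(t)=t^k/\int s^kg(s)ds$. Define the capped MLE by $\widetilde\theta=\min(\widehat\theta_{\rm ML},2\widehat\theta_k)$.

**Corollary 3.3.** *For every $p\ge1$, the efficiency with the capped MLE is bounded away from zero, uniformly over $G$ and over $f\in\mathcal F$ with $ET^k<\infty$. If the Weibull model is correct, then $P(\widetilde\theta=\widehat\theta_{\rm ML})\to1$.*

### 3.4 The exponential guide

For $p=1$ the bound can be made explicit.

**Theorem 3.6.** *Let the exponential guide be fitted by the AMLE or the MLE. For every $f\in\mathcal F$ with finite mean and every $G$ allowed in Section 2,*

$$0.903<(2/3)^{1/4}<e(f)<1 .$$

*There is an $f\in\mathcal F$ for which the AMLE gives $e(f)<0.946$.*

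On $\mathcal F$, then, the exponential guide always increases the integrated squared bias, but by less than one half.

## 4 Examples

**Censoring rates.** The simulations of Talamakrouni *et al.* (2016) all use Koziol-Green censoring, at rates of $10\%$, $40\%$ and $50\%$. Table 1 gives the corresponding thresholds, from Corollaries 3.1 and 3.2 and Theorem 3.5.

Table 1: Largest safe shape of a Weibull guide.

| Censoring | AMLE | MLE |
|---|---|---|
| None | 5/3 | 5/3 |
| Koziol-Green, 10% | 5/3 | 25/16 |
| Koziol-Green, 40% | 5/3 | 25/19 |
| Koziol-Green, 50% | 5/3 | 5/4 |
| Exponential, any rate | 5/3 | 1 |

For instance, a Weibull guide of shape $3/2$ under exponential censoring is safe with the AMLE and unsafe with the MLE. This is a worst-case counterpart of their observation that the AMLE does better under misspecification.

**A Weibull density with an exponential guide.** For a Weibull density of shape $4$, the same authors find that the exponential guide roughly halves the mean squared error at one chosen point. By Theorem 3.6, the gain cannot extend to the integrated error asymptotically.

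To quantify this, take scale one and put $I_j=\int_0^\infty t^je^{-2t^4}dt$. Then $\|f\|^2=6I_2$, $\|f'\|^2=84I_4$ and $\|f''\|^2=945I_2$. The AMLE has $1/\theta^*=ET\approx0.9064$. By (6.6) below, the guide raises the integrated squared bias by about $12\%$, and $e(f)\approx0.97$.

## 5 Conclusion

Whether a wrong guide can be costly depends on how fast the fitting rule reacts to distant mass, compared with the steepness of the guide. Kaplan-Meier weighted likelihood reacts fast enough up to tail exponent $5/3$, which excludes the normal guide. Censored maximum likelihood has a threshold that can fall to $1$. A moment fit of high enough order, or a cap on the MLE, restores a positive bound.

As with Pitman efficiency, the limit in $n$ is taken before the infimum over $f$, and we make no finite-sample claim. Weibull guides with estimated shape are not treated. We have also not found the exact worst-case efficiency of the exponential guide, which lies between $0.903$ and $0.946$.

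## 6 Appendix

**Proof of Theorem 3.1.** Write $\|\cdot\|_J$ for the norm of $L^2(J)$. In this proof, constants may depend on $f$, $G$, $K$ and $J$. The Kaplan-Meier estimators $\widehat F$ and $\widehat G$ have uniform error $O_p(n^{-1/2})$ up to a point slightly beyond $J$ (Breslow and Crowley (1974)). With $\rho_\theta=f/f_\theta$,

$$\widehat f_{\widehat\theta}-f=f_{\widehat\theta}\,(K_h*\rho_{\widehat\theta}-\rho_{\widehat\theta})+(\widehat f-K_h*f)+r_n,$$

where

$$r_n(t)=\int K_h(t-s)\Big\{\frac{f_{\widehat\theta}(t)}{f_{\widehat\theta}(s)}-1\Big\}\,d(\widehat F-F)(s).$$

The factor in braces is $O_p(h)$ on the kernel window and has derivative $O_p(1)$. The integrand therefore has total variation $O_p(1)$, uniformly in $t\in J$. Integration by parts gives $\sup_J|r_n|=O_p(n^{-1/2})$.

By Taylor's formula, $K_h*\rho-\rho=h^2\widetilde K_h*\rho''$, where $\widetilde K(u)=\int(z-|u|)_+K(z)dz$ has integral $\mu_2/2$. The map $\theta\mapsto\rho_\theta''$ is continuous into $L^2$ of a neighborhood of $J$. So the first term, divided by $h^2$, tends to $\frac12\mu_2L_{\theta^*}f$ in $L^2(J)$, in probability.

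The jump of $\widehat F$ at $X_i$ is $\delta_i/[n\{1-\widehat G(X_i-)\}]$. Hence $|\widehat f-\widetilde f|\le O_p(n^{-1/2})\widetilde f$ on $J$, where

$$\widetilde f(t)=n^{-1}\sum_i\delta_iK_h(t-X_i)/\bar G(X_i).$$

The difference $\bar Y=\widetilde f-K_h*f$ is the mean of centered i.i.d. elements $Y_i$ of $L^2(J)$. They satisfy

$$\|Y_i\|_J^2=O(1/h),\qquad hE\|Y_i\|_J^2\to\int K^2\int_Jf/\bar G,\qquad E\langle Y_1,Y_2\rangle^2=O(1/h).$$

The last bound holds because the uncentered inner product is $O(1/h)$ and vanishes unless $|X_1-X_2|\le2h$. Thus $nh\|\bar Y\|_J^2$ has variance $O(n^{-1}+h)$ and tends to $\int K^2\int_Jf/\bar G$.

For fixed $u\in L^2(J)$, $\operatorname{Var}\langle\bar Y,u\rangle=O(1/n)$, so the cross term is negligible. This proves the first claim. The second follows from $S/(1-\widehat F)=1+O_p(n^{-1/2})$, uniformly on $J$. $\square$

The remaining proofs use two elementary bounds. For an interval $I$ of length $\ell$,

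$$\ell^{-1}\|u'\|_I+\ell^{-2}\|u\|_I\lesssim\|u''\|_I+\ell^{-5/2}\int_I|u| .\tag{6.1}$$

For $\ell=1$, this follows by writing $u$ as an affine function plus a double integral of $u''$. The general case follows by scaling. Also, for $f\in\mathcal F$, the Cauchy-Schwarz inequality gives

$$F(t)=\int_0^t\tfrac12(t-s)^2f''(s)\,ds\le\|f''\|\,t^{5/2}/\sqrt{20}.\tag{6.2}$$

The first lemma bounds the bias of the PGK estimator from above.

**Lemma 6.1.** *Suppose (B.1) holds. Let $u\in H^2(\mathbb R)$ be nonnegative and vanish on $(-\infty,0]$. Put*

$$N=\|u''\|,\qquad V=\Big\{\sum_{j\ge0}4^{jq}\Big(\int_{2^j}^{2^{j+1}}u\Big)^2\Big\}^{1/2}\le\int_1^\infty t^qu(t)\,dt .$$

*Then $\|L_1u\|\lesssim N+N^{1/5}V^{4/5}$.*

*Proof.* We may assume $N>0$ and $V<\infty$. Let $R=\max\{1,(V/N)^{2/5}\}$ and $w(t)=t^{-1}+t^{p-1}$. By (B.1),

$$|L_1u|\lesssim|u''|+w|u'|+w^2u .$$

Let $j_0$ be the least integer with $2^{j_0p}>R$. On $(0,2^{j_0}]$ we have $w(t)\lesssim R/t$. Hardy's inequalities $\|u'/t\|\le2N$ and $\|u/t^2\|\le\frac43N$ then bound the norm of $L_1u$ on this interval by a multiple of $R^2N$.

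For $j\ge j_0$, put $w_j=2^{j(p-1)}$, so that $R/w_j<2^j$. Cut $[2^j,2^{j+1}]$ into equal intervals $I$ of length $\ell\in[R/(2w_j),R/w_j]$. On each of them $w\lesssim R/\ell$. Since $w_j^{5/2}=2^{jq}$, inequality (6.1) gives

$$\|L_1u\|_I\lesssim R^2\Big(\|u''\|_I+R^{-5/2}2^{jq}\int_Iu\Big).$$

Square and sum over $I$ and $j$. Since $u\ge0$, the squared masses of the pieces add up to at most the squared mass of the dyadic interval. We get $\|L_1u\|\lesssim R^2(N+R^{-5/2}V)\le2R^2N$. $\square$

Applying the lemma to the density of $\theta T$ gives, for all $f\in\mathcal F$ and $\theta>0$,

$$e_\theta(f)^{-1}\lesssim1+\big\{\theta^{5/2+q}\,ET^q/\|f''\|\big\}^{2/5}.\tag{6.3}$$

The second lemma supplies the unfavorable densities. Fix a smooth density $\omega$ supported in $[1/2,1]$, and let $\omega_{t,\ell}(x)=\ell^{-1}\omega((x-t)/\ell)$.

**Lemma 6.2.** *Suppose Assumption 3.2 holds, and let $\Theta\subset(0,\infty)$ be compact. Let $t_1\ge1$ and $t_{j+1}\ge t_j+1$, and let $m_1,\dots,m_r>0$ have sum at most $1/2$. Put*

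$$R=\Big(\sum_jt_j^{2q}m_j^2\Big)^{1/5},\qquad\ell_j=Rt_j^{1-p},\qquad f=\Big(1-\sum_jm_j\Big)\omega+\sum_jm_j\omega_{t_j,\ell_j}.$$

*If all $\ell_j\le1$, then $e_\theta(f)\lesssim\min(1,R^{-1})$ for $\theta\in\Theta$. The constant depends only on $g$, $\omega$ and $\Theta$.*

For a single bump with location $t$ and mass $m$, we have $R=(t^qm)^{2/5}$ and $\ell=m^{2/5}\le1$, and $f$ is supported in $[1/2,2t]$.

*Proof.* The components of $f$ have disjoint supports, and $\sum_jm_j^2\ell_j^{-5}=1$. Hence $\|f''\|^2\le2\|\omega''\|^2$.

The norm $\|L_\theta\omega\|$ is continuous in $\theta$, and it is positive because $\omega/f_\theta$ is not affine. So $\|L_\theta f\|\gtrsim1$. It remains to consider large $R$.

Since $t_j^{p-1}\ge R$, in that case $p>1$ and all $t_j$ are large. On $[t_j,t_j+\ell_j]$, Assumption 3.2 gives $\ell_jv_\theta\asymp R$ and $\ell_j^2|v_\theta'|\lesssim R$. The term containing $v_\theta^2$ therefore dominates in $L_\theta\omega_{t_j,\ell_j}$, and

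$$\|L_\theta\omega_{t_j,\ell_j}\|\gtrsim\ell_j^{-5/2}(\ell_jt_j^{p-1})^2=\ell_j^{-5/2}R^2 .\tag{6.4}$$

Summing squares gives $\|L_\theta f\|\gtrsim R^2$. $\square$

**Proof of Theorem 3.2.** Fix $z\ge1$ with $\psi(z)>1$.

*Lower bound.* Rescale $T$ so that $\theta^*=1$. Markov's inequality gives $S(z)\le1/\psi(z)<1$, so $\|f''\|\gtrsim1$ by (6.2). Moreover,

$$V\le E\{T^qI(T\ge1)\}\le\Gamma(M)\,E\psi(T)=\Gamma(M).$$

As $\Gamma(M)\ge1/\psi(1)$, Lemma 6.1 gives $e(f)\gtrsim\Gamma(M)^{-2/5}$.

*Upper bound.* Choose $\theta_0$ and $\eta$ in $(0,1/2]$ with $\psi(\theta_0)+\eta\psi(1)\le1$. For $t\ge1$, take the density of Lemma 6.2 with a single bump at $t$ of mass $m=\eta\psi(1)/\psi(t)$. Then

$$E\psi(\theta_0T)\le\psi(\theta_0)+m\psi(t)\le1,$$

so $\theta^*\ge\theta_0$. Since $T\ge1/2$, we also have $\theta^*\le2z$. Lemma 6.2 gives $e(f)\lesssim\{t^q/\psi(t)\}^{-2/5}$.

This density belongs to $\mathcal F(M)$ if $t\le M/M_0$, where $M_0=4z$. Finally, $\Gamma(M)\le M_0^q\,\Gamma(M/M_0)$ because $\psi$ is increasing. $\square$

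**Proof of Theorem 3.3.**

1\. Standardize so that $\mu^*=0$ and $\sigma^*=1$, and put $N=\|f''\|$. Let $f^\wedge$ be the Fourier transform of $f$. Since $|f^\wedge|\le1$, splitting the inversion integral at frequency $N^{2/5}$ gives $\sup f\lesssim N^{2/5}$. By Markov's inequality, half of the mass lies in a fixed interval. Hence $N\gtrsim1$, and (6.1) gives $\|f\|_I+\|f'\|_I\lesssim N$ for $I=[-2,2]$.

Let $\chi$ be smooth with $0\le\chi\le1$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Write $f=u_0+u_++u_-$, where $u_\pm(t)=\chi(\pm t)f(t)$. Then $\|L_{\theta^*}u_0\|\lesssim N$ and $\|u_\pm''\|\lesssim N$.

Apply Lemma 6.1 to $u_+$ and to the reflection of $u_-$, with the half-normal guide, for which $q=5/2$. In both cases $V\le E\{|T|^{5/2}I(|T|\ge1)\}$. This is $\lesssim1$ if $k\ge5/2$. It is $\lesssim M^{5/2-k}$ if $k<5/2$ and $|T|\le M$. The lower bounds follow.

For the upper bound, take $f\in\mathcal F$ and form the symmetric density $\{f(t)+f(-t)\}/2$. Its efficiency under the normal guide equals that of $f$ under the half-normal guide with $\psi(t)=t^k/E|Z|^k$, and $\sigma^*=1/\theta^*$. Theorem 3.2 applies.

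2\. Fix a small $\eta>0$. For large $t$, let $\ell=t^{-4/5}$ and $m=\eta t^{-2}$. Let $\beta$ be the symmetrization of $\omega_{t,\ell}$, and put $f=(1-m)\varphi+m\beta$.

Then $\mu^*=0$ and $1\le(\sigma^*)^2\le1+4\eta$. Since $m\ell^{-5/2}=\eta$, we have $\|f''-\varphi''\|\lesssim\eta$. By convexity,

$$\int f\log(f/\varphi)\le m\int\beta\log(\beta/\varphi)\lesssim m\{\log(1/\ell)+t^2\}\lesssim\eta .$$

The estimate (6.4), with $\ell t=t^{1/5}$, gives $m\|L_{\theta^*}\beta\|\gtrsim\eta t^{2/5}$, while $\|L_{\theta^*}\varphi\|$ stays bounded. Hence $e(f)\to0$ as $t\to\infty$. $\square$

**Proof of Theorem 3.4.** By (2.2), $(\theta^*)^p=P(\delta=1)/E\Psi(T)$, and $P(\delta=1)=E\bar G(T)=EF(C)$. We use the facts

$$\Psi'(t)=pt^{p-1}\bar G(t),\qquad t^p\bar G(t)\le\Psi(t),\qquad t^{-p}\Psi(t)\text{ is nonincreasing}.\tag{6.5}$$

Multiplying $T$ and $C$ by the same constant changes neither $e(f)$ nor $\Delta$.

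*Lower bound.* Assume $\Delta<\infty$. By (6.5) this forces $q\le p$, that is, $p\le5/3$. Rescale so that $\|f''\|=1$.

By (6.2), $F(t)\le\min(t,1)^p$ and $S(1)\ge3/4$. Therefore $P(\delta=1)\le\Psi(1)$ and $E\Psi(T)\ge\frac34\Psi(1)$. It follows that $(\theta^*)^p\le4/3$.

The definition of $\Delta$ gives $t^q\le1+\Delta\Psi(t)/\Psi(1)$ for all $t>0$. Hence

$$(\theta^*)^pET^q\le\tfrac43+\Delta\,P(\delta=1)/\Psi(1)\le\tfrac43+\Delta .$$

Since $5/2+q=p+3p/2$, inequality (6.3) gives $e(f)^{-1}\lesssim\Delta^{2/5}$.

*Upper bound.* If $p=1$, then $\Delta=1$, and $e(f)<1$ by (6.6) below. Let $p>1$, put $\eta=\min(q/p,1/2)$, and take $0<s\le t$.

Let $s'$ be the largest $x\in(0,s]$ with $x^p\bar G(x)\ge\eta\Psi(x)$. It exists because $x^p\bar G(x)/\Psi(x)$ is continuous and tends to $1$ at zero. On $(s',s)$ we have $x\Psi'(x)<q\Psi(x)$, so $x^{-q}\Psi(x)$ decreases there. Replacing $s$ by $s'$ thus does not decrease the ratio that defines $\Delta$. After rescaling, we may assume that $s=1$ and $\bar G(1)\ge\eta\Psi(1)$.

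Take a single bump at $t$ of mass $m=\Psi(1)/\{2\Psi(t)\}$. Then

$$E\bar G(T)\ge\tfrac12\eta\Psi(1),\qquad E\Psi(T)\le\Psi(1)+m\Psi(2t)\le(1+2^{p-1})\Psi(1).$$

So $\theta^*\gtrsim1$. Since $T\ge1/2$, we also have $(\theta^*)^p\le\bar G(1/2)/\Psi(1/2)\le2^p$. Lemma 6.2 now gives

$$e(f)\lesssim\{t^q\Psi(1)/\Psi(t)\}^{-2/5}.$$

Taking the infimum over $s\le t$ completes the proof. $\square$

**Proof of Corollary 3.2.** For $p=1$ we have $\Delta=1$. Let $p>1$ and $EC<\infty$. For $t\ge1$,

$$t^{-q}\min(C,t)^p\le\max(1,C),$$

because $p-q<1$. The left side tends to zero as $t\to\infty$. By dominated convergence $t^{-q}\Psi(t)\to0$, so $\Delta=\infty$.

In the second case, if $\gamma\ge p>1$, then again $t^{-q}\Psi(t)\to0$. If $\gamma<p$, then $t^{-q}\Psi(t)$ is of order $t^{p-q}$ at zero and of order $t^{p-q-\gamma}$ at infinity. So $\Delta<\infty$ exactly when $p-q\ge\gamma$. $\square$

**Proof of Theorem 3.5.** Constants may now depend on $c$. We have $P(X>t)=S(t)^{1/(1-c)}$ and $P(\delta=1)=1-c$. Also, $q-p(1-c)$ has the sign of $p-5/(3+2c)$.

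*Sufficiency.* Rescale so that $\theta^*=1$. Then $EX^p\le1$. This gives $S(2)\le2^{-p(1-c)}$, so $\|f''\|\gtrsim1$ by (6.2). It also gives $\sum_{j\ge0}a_j\lesssim1$, where $a_j=2^{jp}P(X>2^j)$. In Lemma 6.1,

$$V^2\le\sum_{j\ge0}4^{jq}S(2^j)^2=\sum_{j\ge0}4^{j\{q-p(1-c)\}}a_j^{2(1-c)} .$$

This is bounded if $q<p(1-c)$. It is also bounded if $q=p(1-c)$ and $2(1-c)\ge1$.

*Necessity.* For the densities of Lemma 6.2, $X\ge1/2$, so $\theta^*\le2$. It suffices to make $R\to\infty$ while $EX^p$ stays bounded.

If $q>p(1-c)$, take one bump at $t$ of mass $m=t^{-p(1-c)}$, and let $t\to\infty$. Then $EX^p\le1+(2t)^pm^{1/(1-c)}=1+2^p$, and $R^{5/2}=t^{q-p(1-c)}\to\infty$.

If $q=p(1-c)$ and $c>1/2$, then $p>1$. Take $r$ bumps, with

$$t_j=2^{r+j},\qquad m_j=r^{c-1}t_j^{-q},\qquad j=1,\dots,r .$$

Then $R^5=r^{2c-1}\to\infty$ as $r\to\infty$. For large $r$, all $\ell_j\le1$ and $\sum_jm_j\le1/2$. The masses decrease geometrically, so $S(t_j)\lesssim m_j$. Since $X$ takes its values in the support of $f$,

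$$EX^p\le1+\sum_j(2t_j)^pS(t_j)^{1/(1-c)}\lesssim1+\sum_{j=1}^rr^{-1}=2 .\qquad\square$$

**Proof of Corollary 3.3.** Rescale so that $\widehat\theta_k\to1$. Then $ET^k$ is a fixed constant. So $ET^q\lesssim1$, and $\|f''\|\gtrsim1$ by Markov's inequality and (6.2). The limit of $\widetilde\theta$ lies in $(0,2]$, and (6.3) gives the first claim. Under the model, $\widehat\theta_{\rm ML}$ and $\widehat\theta_k$ have the same positive limit, which gives the second. $\square$

**Proof of Theorem 3.6.** Here $L_\theta f=f''+2\theta f'+\theta^2f$, and $f\in H^2(\mathbb R)$. Plancherel's identity gives

$$\|L_\theta f\|^2=\|f''\|^2+2\theta^2\|f'\|^2+\theta^4\|f\|^2 .\tag{6.6}$$

Hence $e(f)<1$. For the lower bound, rescale so that $\theta^*=1$, and put $N=\|f''\|$.

*Step 1: $N^2>12$.* There is an $s\in(0,\infty]$ with

$$F(s)\ge\int_0^sS(x)\,dx .\tag{6.7}$$

For the AMLE, take $s=\infty$. For the MLE, (2.2) reads $EF(C)=E\int_0^CS(x)dx$, so (6.7) holds for some value of $C$.

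If $s\le1$, then (6.7) and the Cauchy-Schwarz inequality give

$$s\le F(s)+\int_0^sF=\int_0^s\Big\{\frac{(s-x)^2}2+\frac{(s-x)^3}6\Big\}f''(x)\,dx\le N\Big(\frac{s^5}{20}+\frac{s^6}{36}+\frac{s^7}{252}\Big)^{1/2}.$$

So $N^2\ge1260/103>12$.

If $s>1$, put $\zeta(x)=I(x\le s)-\min(x,s)$. Then (6.7) says that $E\zeta(T)\ge0$. For $x>0$,

$$(3-\tfrac52x)\,I(x\le2)\ge\tfrac12+\tfrac52\zeta(x).$$

Indeed, equality holds for $x\le\min(s,2)$. For larger $x$, the right side is below $-2$ and the left side is not. Therefore $\int_0^2(3-\frac52x)f(x)dx\ge\frac12$.

Let $Q(y)=1-9y+18y^2-10y^3$. It satisfies $Q(1)=0$, $Q'(1)=-3$ and $\int_0^1Q^2=3/35$. Two integrations by parts give

$$\int_0^2Q(x/2)f''(x)\,dx=\tfrac32f(2)+3\int_0^2(3-\tfrac52x)f(x)\,dx\ge\tfrac32 .$$

By the Cauchy-Schwarz inequality, $N^2\ge\frac94\cdot\frac{35}6>12$.

*Step 2: the lower bound.* The function $1+2\xi^2-\frac{19}{81}\xi^4$ is nonnegative exactly on $[-3,3]$, where its integral is $96/5$. The Fourier transform of $f$ has modulus at most one, so

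$$2\|f'\|^2+\|f\|^2\le\frac{19}{81}N^2+\frac{48}{5\pi}<\Big(\frac{19}{81}+\frac4{5\pi}\Big)N^2<\frac12N^2 .$$

By (6.6), $e(f)^{-4}<3/2$.

*Step 3: the example.* Let $f$ be proportional to $u(t)=t^2(1-t)^3(1+t)$ on $[0,1]$. Then

$$\int u=\frac1{42},\quad\int tu=\frac3{280},\quad\|u\|^2=\frac{79}{90090},\quad\|u'\|^2=\frac{43}{3465},\quad\|u''\|^2=\frac47 .$$

The AMLE has $\theta^*=20/9$, and (6.6) gives $e(f)^{-4}>1.251>0.946^{-4}$. $\square$
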